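# Bayes-Optimal Autoencoder Matrix Completion and the Aspect Ratio: Statistical and Computational Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoencoders are believed to be most useful for matrix completion when the matrix is far from square. This paper determines what the aspect ratio buys. The columns of an $m\times n$ matrix with $q$ rating levels come from an arbitrary unknown population, and each column reveals $k$ entries. No rank, manifold or cluster structure is assumed. We measure regret against the Bayes imputer, which knows the population and predicts one entry from $k-1$ others. For $q^k\lesssim m$ and $n\le m^2$, we prove that the minimax regret is $\Theta(\min\{1,\sqrt{q^km/n}\})$. The statistical threshold for $n/m$ is therefore $q^k$. A spectrally trained autoencoder succeeds in polynomial time once $n/m\gtrsim k^3q^{2k}$, and a low-degree lower bound holds for $n/m\lesssim q^{2k}/k^2$. Under the low-degree conjecture, efficiency thus squares the required aspect ratio, up to powers of $k$. For fixed $k\ge5$ it also slows the rate, from $(m/n)^{1/2}$ to at best $(m/n)^{2/5}$. The results extend to entries missing not at random.

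## 1 INTRODUCTION

Guarantees for matrix completion usually start from a model of the columns. The classical model is a low-dimensional subspace (Candès & Recht, 2009). High-rank methods replace it by a union of subspaces or a polynomial manifold (Eriksson et al., 2012; Fan et al., 2020). Autoencoder-based matrix completion (AEMC) is attractive because it needs no such choice. It learns a map from an incomplete column to a complete one directly from the data (Sedhain et al., 2015).

Fan et al. (2024) added a learned output activation to AEMC and studied its generalization. They argued that sparse zero-filled inputs are useful, and that the advantage over linear methods grows when the number of samples $n$ far exceeds the number of variables $m$. Their bounds compare test error with training error. They leave open whether a learned imputer can approach the best possible one, how wide the matrix must be, and whether training can be efficient.

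Without a model, these questions look unpromising. The best imputer depends on the joint law of $k$ entries, which is a table with $(mq)^k$ cells. Even for low-rank tensors of order $k$, efficient completion is believed to need about $m^{k/2}$ observations (Barak & Moitra, 2016). We show that a number of columns linear in $m$ suffices for every population, and we determine how the coefficient grows with $k$.

**Contribution.** We find the minimax regret up to constants, give a polynomial-time autoencoder, and prove two low-degree lower bounds. The table summarizes the results for large $m$.

| | Ratio $n/m$ for small constant regret | Regret for fixed $k\ge5$ |
|---|---|---|
| Minimax (Theorem 3.1) | $q^k$ | $(m/n)^{1/2}$ |
| Low-degree barrier (Theorem 3.3) | $q^{2k}/k^2$ | $(m/n)^{2/5}$ |
| Polynomial time (Theorem 3.2) | $k^3q^{2k}$ | $(m/n)^{1/4}$ |

If a column may favor some rows by a factor $\kappa$, the same results hold with $\kappa q$ in place of $q$.

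## 2 SPECTRAL AEMC

Let $\mathcal A=[m]\times[q]$ be the set of (row, rating) pairs, where $q\ge2$. Let $M=mq$, and let $\nu$ be uniform on $\mathcal A$. Norms and inner products of functions on $\mathcal A^t$ are those of $H_t=L^2(\nu^{\otimes t})$.

A column is described by a probability density $\phi$ with respect to $\nu$. It reveals $k\ge2$ independent draws $w_1,\dots,w_k$ from this density. We require that no row has sampling probability above $\kappa/m$, that is,
$$\frac1q\sum_{a}\phi(i,a)\le\kappa\quad\text{for all } i. \tag{1}$$
Put $\beta=\kappa q$. Then $0\le\phi\le\beta$ and $\|\phi\|^2\le\beta$.

When $\kappa=1$, rows are sampled uniformly with replacement. A noise-free column $x\in[q]^m$ then has $\phi(i,a)=q\mathbf 1\{x_i=a\}$, and other densities describe noisy ratings. When $\kappa>1$, the sampling may depend on the column and its values.

A *population* $\pi$ is any distribution on densities satisfying (1), and $\mathcal P_\kappa$ is the set of all populations. The $n$ columns are drawn independently from $\pi$. The observed part of a column has density
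$$T=\mathbb E_{\phi\sim\pi}\,\phi^{\otimes k}.$$

Write $w_k=(i,a)$, and call $u=(w_1,\dots,w_{k-1},i)$ the *query*. An imputer $f$ maps a query to a probability vector on $[q]$. Its risk is $\mathbb E\|f(u)-e_a\|_2^2$, where $e_a$ is a standard basis vector. The Bayes imputer is $f_\pi(u)\propto T(u,\cdot)$. The *regret*, or excess risk, of $f$ is
$$\mathcal R_\pi(f)=\mathbb E\|f(u)-f_\pi(u)\|_2^2\le2.$$
To complete the given matrix, one trains on each half of the columns and imputes the other half.

The benchmark cannot be given all $k$ entries. To see this, split the rows into $k+1$ equal blocks. Let columns be binary, constant on each block, and uniform subject to a fixed parity of the blocks. Both parities give the same law of the data. Yet they give opposite predictions whenever $k$ entries and a query row cover all blocks.

**The network.** Let $R=\lceil\sqrt{n/m}\rceil$, $r=\lfloor k/2\rfloor$ and $r'=k-1-r$. Set aside $r$ batches of $N=\lfloor n/k\rfloor$ columns. At least $n/2$ columns remain for the first layer. Below, *leading eigenvectors* are orthonormal eigenvectors for the $R$ largest eigenvalues, or a full eigenbasis if the dimension is smaller.

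1. *First layer.* Draw $n'\sim\mathrm{Poisson}(n/4)$ and use $n'$ columns, or none if $n'>n/2$. Form the zero-filled $M\times M$ matrix $A$, with $A_{ww'}=1$ if one of these columns has $(w_1,w_2)=(w,w')$. Set to zero all rows and columns of $A$ whose sum exceeds $n\beta^2/M$. The coordinates of $h_1(w)$ are the leading eigenvectors of $A+A^\top$, evaluated at $w$ and multiplied by $\sqrt M$.

2. *Encoder.* For $t=2,\dots,r$, put $\psi_t(w_{1:t})=h_{t-1}(w_{1:t-1})\otimes h_1(w_t)$. Average $\psi_t(w_{1:t})\psi_t(w_{t+1:2t})^\top$ over a fresh batch and symmetrize. Let the rows of $W_t$ be the leading eigenvectors, and set $h_t=W_t\psi_t$.

3. *Bottleneck.* Put $h_0=1$ and $\zeta=h_r(w_{1:r})\otimes h_{r'}(w_{r+1:k-1})$. Let $W$ be the average of $h_1(w_k)\zeta^\top$ over the last batch. The code of an incomplete column is $W\zeta$.

4. *Decoder.* Output
$$\hat T(u,a)=h_1(i,a)^\top W\zeta,\qquad \hat f(u)_a\propto\max\{\hat T(u,a),0\}.\tag{2}$$
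If all the maxima vanish, output the uniform vector.

The code has width at most $R$. The decoder is linear, followed by a shared element-wise activation and normalization.

**Optimization and complexity analysis.** Training consists of averages and $r$ eigendecompositions, each of dimension at most $\max\{M,R^2\}$. The network has $O(MR+kR^3)$ weights. Training and prediction take time polynomial in $M$, $n$ and $k$.

## 3 THEORETICAL GUARANTEE

Positive constants $c,C$ depend only on $q$ and $\kappa$, and may change from line to line. The constant $c_k$ may also depend on $k$.

### 3.1 MISSING COMPLETELY AT RANDOM

Here $\kappa=1$. We begin with learners of unlimited computational power.

**Theorem 3.1.** *Suppose $q^k\le cm$ and $n\le m^2$. Then*
$$c\min\Big\{1,\sqrt{\frac{q^km}{n}}\Big\}\le\inf_{\hat f}\sup_{\pi\in\mathcal P_1}\mathbb E\,\mathcal R_\pi(\hat f)\le C\min\Big\{1,\sqrt{\frac{q^km}{n}}\Big\}.$$

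The estimator behind the upper bound searches an exponentially large family. The efficient imputer (2) has the following guarantee.

**Theorem 3.2.** *Suppose $m\le n\le m^{3/2}$ and $n\ge k$. For every $\pi\in\mathcal P_1$, spectral AEMC satisfies*
$$\mathbb E\,\mathcal R_\pi(\hat f)\le C\Big(\frac{k^3q^{2k}m}{n}\Big)^{1/4}.$$
*If the ratings have a noise floor, meaning that $\phi\ge\gamma>0$ almost surely, then also*
$$\mathbb E\,\mathcal R_\pi(\hat f)\le Ck^{3/2}(q/\gamma)^k\sqrt{m/n}.$$

For $n>m^{3/2}$, split every row into $\lceil n^{2/3}/m\rceil$ copies and send each entry and query to a random copy. This leaves the Bayes imputer unchanged, so the bounds hold with $2n^{2/3}$ in place of $m$.

We next ask whether the factor $q^{2k}$ is avoidable. Fix $k$ and $\alpha\ge1$. Let $n=\lfloor\alpha m\rfloor$, and let $m\to\infty$ along multiples of $5\kappa$. A function has *degree $D$* if it is a sum of functions that each depend on at most $D$ columns.

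We call a regret level $\varepsilon$ *low-degree hard* if there are two laws for $2n$ observed columns with the following properties. Under $\mathbb P$, a population $\pi$ is drawn at random and then sampled. Under $\mathbb Q$, the columns are i.i.d., with an explicit Bayes imputer $f_0$. Moreover:

- (i) For every $D=o(m)$, the supremum of $\mathbb E_{\mathbb P}F/(\mathbb E_{\mathbb Q}F^2)^{1/2}$ over $F$ of degree $D$ is $O(1)$.
- (ii) Under $\mathbb P$, $\mathcal R_\pi(f_0)$ converges in probability to a constant $G\ge4\varepsilon$.

**Theorem 3.3.** *(a) The level $c\min\{1,q^k/(k\sqrt\alpha)\}$ is low-degree hard.*

*(b) If $k\ge5$, the level $c_k\alpha^{-2/5}$ is low-degree hard, even for binary ratings.*

To interpret this, suppose a learner has expected regret at most $\varepsilon$ on every population. Train it on $n$ columns, and accept if its average loss on the other $n$ is at least $\varepsilon$ below that of $f_0$. By (ii) and the Markov and Hoeffding inequalities, this test accepts with probability at least $1/2-o(1)$ under $\mathbb P$. Under $\mathbb Q$ it accepts with probability $e^{-\Omega(m)}$.

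The low-degree conjecture, in a one-sided form like that of Ding et al. (2025), says that (i) rules out such a test in polynomial time. Theorem 3.3 itself is unconditional. Its extension to all efficient algorithms assumes the conjecture for our two instances. General forms of the conjecture do have counterexamples (Buhai et al., 2025).

The three theorems have the following consequences.

**A. The aspect ratio replaces structural assumptions.** For fixed $k$ and $m\to\infty$, the regret can vanish uniformly over all populations if and only if $n/m\to\infty$. In that case it vanishes in polynomial time. No logarithmic factor in $m$ is needed.

**B. Computation squares the required aspect ratio.** Between $Cq^k$ and $cq^{2k}/k^2$, a small constant regret is statistically attainable but low-degree hard. Spectral AEMC attains it from $Ck^3q^{2k}$ onward. Each additional entry per column multiplies the statistical requirement by about $q$, and the computational requirement by about $q^2$.

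**C. Rare rating patterns create a second gap.** For fixed $k$ and a noise floor, spectral AEMC attains the rate $\alpha^{-1/2}$. Without a floor this is still the minimax rate, but for $k\ge5$ the much larger level $c_k\alpha^{-2/5}$ is already low-degree hard.

### 3.2 MISSING NOT AT RANDOM

Now each column may have its own unknown sampling probabilities, subject to (1). The risk is measured on a held-out entry drawn by the same mechanism, as in a random train–test split of a rating dataset.

**Theorem 3.4.** *Let $\kappa$ be an integer dividing $m$. Theorems 3.1, 3.2 and 3.3 hold for $\mathcal P_\kappa$, with $q$ replaced by $\beta=\kappa q$ in their conditions and bounds.*

No propensities are estimated. Selection bias costs a factor $\kappa^k$ statistically and $\kappa^{2k}$ computationally, in the sense of the matching bounds above.

## 4 CONNECTION WITH PREVIOUS WORK

Our benchmark is the empirical Bayes regret of Robbins (1956). Xiang et al. (2021) proved that nuclear-norm completion is nearly minimax for smooth nonlinear columns, with a lower-bound constant that depends on the aspect ratio. Here that ratio is the object of study, and no smoothness is assumed. The first layer of our network is a form of one-sided matrix completion (Cao et al., 2023; Zhang et al., 2026), which estimates second moments from very few entries per sample.

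Kleinberg & Sandler (2008) studied mixture models for collaborative filtering. Li et al. (2015) recover a mixing measure supported on a low-dimensional subspace. The number of draws they need per sample grows with the dimension and the accuracy. In our setting $k$ can stay fixed and the dimension is unrestricted.

The recursion in Step 2 is due to Liu & Li (2022) and Diakonikolas & Kane (2024), and is related to the tensor-train decomposition (Oseledets, 2011). Their guarantees are polynomial in the dimension and in a finite number of components. Our analysis replaces the number of components by a trace bound and charges each layer only once. This gives the linear dependence on $m$ and the exact base $q^2$.

The upper bound in Theorem 3.1 combines Maurey's sampling argument, familiar in mixture estimation (Li & Barron, 1999), with selection by testing (Birgé, 2006). Lemma C.1 is a Kesten–Stigum bound in the spirit of Hopkins & Steurer (2017) and Kunisky (2024). The gap in Theorem 3.3(a) has the same origin as the gap for clustering with many clusters (Even et al., 2024). Theorem 3.2 shows that no population needs a larger aspect ratio than this instance, apart from powers of $k$.

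## 5 CONCLUSION

For arbitrary populations, learning the Bayes imputer takes aspect ratio $\Theta(q^k)$. In polynomial time $q^{(2+o(1))k}$ suffices, and this is necessary under the low-degree conjecture. Two questions remain open. We have not determined the power of $k$ in the computational threshold. For fixed $k\ge5$, our bounds place the best efficient exponent of $m/n$ only between $1/4$ and $2/5$.

## A PROOF FOR THEOREM 3.1

All proofs are written for general $\kappa$, so they also prove Theorem 3.4. We repeatedly use the following inequality, valid in any norm:
$$\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|x\|}.\tag{3}$$
For $y=0$ it holds with any unit vector in place of $y/\|y\|$.

### A.1 UPPER BOUND

**Lemma A.1** (Birgé, 2006). *For every finite family $\mathcal S$ of densities, there is a density estimator $\tilde T$ such that, given $n$ i.i.d. samples from any density $T$,*
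$$\mathbb E\|\sqrt{\tilde T}-\sqrt T\|^2\le C\Big(\min_{S\in\mathcal S}\|\sqrt S-\sqrt T\|^2+\frac{1+\log|\mathcal S|}{n}\Big).$$

We may assume $\beta^km\le n$. For sets $B_1,\dots,B_K\subseteq\mathcal A$, define
$$S(w_{1:k})=\frac{\beta^k}{K}\sum_{z=1}^K\mathbf 1\{w_1,\dots,w_k\in B_z\}$$
if $w_1,\dots,w_k$ are distinct, and $S=0$ otherwise.

Draw $\phi_1,\dots,\phi_K$ independently from $\pi$. Put each $w$ in $B_z$ independently with probability $\phi_z(w)/\beta$. At a distinct tuple, $\mathbb ES=T$ and $\operatorname{Var}S\le\beta^kT/K$. Hence $\mathbb E(\sqrt S-\sqrt T)^2\le\beta^k/K$ there. The other tuples have probability at most $k^2\beta/M$ under $T$. Some choice of sets therefore satisfies
$$\|\sqrt S-\sqrt T\|^2\le\beta^k/K+k^2\beta/M.$$

Normalize each $S$ to a density, replacing $S=0$ by $1$. By (3), this multiplies the bound by at most $4$. The family has at most $2^{MK}$ members. Take $K=\lceil\sqrt{\beta^kn/m}\rceil$. Since $k^2\le C\beta^{k/2}$ and $n\le m^2$, Lemma A.1 gives
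$$\mathbb E\|\sqrt{\tilde T}-\sqrt T\|^2\le C\sqrt{\beta^km/n}.$$

Let $\tilde f(u)\propto\tilde T(u,\cdot)$. The query has density $\|T(u,\cdot)\|_1/q$ with respect to the uniform law. Also $\|f-f'\|_2\le2\|\sqrt f-\sqrt{f'}\|_2$ for probability vectors. Applying (3) to $\sqrt{T(u,\cdot)}$ and $\sqrt{\tilde T(u,\cdot)}$ gives $\mathcal R_\pi(\tilde f)\le16\|\sqrt{\tilde T}-\sqrt T\|^2$. ∎

### A.2 LOWER BOUND

Split the rows into $m_0=m/\kappa$ groups of size $\kappa$, and identify $\mathcal A$ with $[m_0]\times\mathbb Z_\beta$. For $x\in\mathbb Z_\beta^{m_0}$, the density $\phi_x(g,y)=\beta\mathbf 1\{x_g=y\}$ satisfies (1).

Draw centers $\theta_1,\dots,\theta_K$ independently and uniformly from $\mathbb Z_\beta^{m_0}$. Let $\pi_\theta$ choose $\phi_{\theta_z+\tau}$, with $z\in[K]$ and the shift $\tau\in\mathbb Z_\beta$ uniform. Write $T_\theta$ for the resulting density, and $f_0$ for the uniform imputer.

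Let $X_\theta$ be the $M\times K$ matrix with columns $\phi_{\theta_z}-1$, and put
$$\Gamma(\theta,\theta')=\frac1{\beta M^2}\sum_{\tau\in\mathbb Z_\beta}\|X_\theta^\top X_{\theta'+\tau}\|_F^2.$$
The next three lemmas are proved in Section D.

**Lemma A.2.** *Conditionally on the $k$ sampled groups being distinct, the mean of $\|f_{\pi_\theta}(u)-f_0\|_2^2$ over $\theta$ and $u$ is at least $c\min\{1,\beta^k/K\}$.*

**Lemma A.3.** $\langle T_\theta-1,T_{\theta'}-1\rangle\le\beta^kK^{-2}\,\Gamma(\theta,\theta')$.

**Lemma A.4.** *Let $K\le m$. For any coupling of two draws $\theta,\theta'$ from the prior, $\mathbb E\Gamma(\theta,\theta')\le C(I(\theta;\theta')+K^2)/m$, where $I$ is mutual information.*

Take $K=\lceil C_0\max\{\beta^k,\sqrt{\beta^kn/m}\}\rceil$ with $C_0$ large. The hypotheses make $K/m$ as small as we wish and give $k^2\le m_0$. The groups are then distinct with probability at least $1/2$. By Lemma A.2,
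$$\mathbb E\,\mathcal R_{\pi_\theta}(f_0)\ge c\beta^k/K.\tag{4}$$

We now bound how much a learner can improve on $f_0$. For an imputer $f=f_0+v$, put $F(u,a)=2v_a(u)-\|v(u)\|_2^2$. Its improvement in risk is $\langle T_\theta,F\rangle$. Under the uniform law, $\mathbb EF=-\mathbb E\|v\|_2^2$ and $\|F\|^2\le3\,\mathbb E\|v\|_2^2$. Thus
$$\langle T_\theta,F\rangle\le\langle T_\theta-1,F\rangle-\|F\|^2/3.$$
Given the data, the expected improvement is therefore at most $\frac34\|\mathbb E[T_\theta\mid\text{data}]-1\|^2$. Let $\theta'$ be a conditionally independent draw from the posterior. The overall expected improvement is at most $\frac34\mathbb E\langle T_\theta-1,T_{\theta'}-1\rangle$.

A direct computation gives $\mathbb E\Gamma(\theta,\theta)=(\beta-1)(K+K(K-1)/m_0)\le CK$. By data processing, $\mathrm{KL}\le\chi^2$ and Lemma A.3,
$$I(\theta;\theta')\le I(\theta;\text{data})\le n\,\mathbb E\|T_\theta-1\|^2\le Cn\beta^k/K.$$
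Lemmas A.3 and A.4 now bound the expected improvement by
$$C\,\frac{\beta^k}{K}\Big(\frac{n\beta^k}{mK^2}+\frac Km\Big).$$
For large $C_0$ and small $K/m$, this is at most half the right side of (4). Every learner thus has average regret at least $c\beta^k/K$, which is the claimed bound. ∎

## B PROOF FOR THEOREM 3.2

Define the positive semidefinite operator $\Sigma_t$ on $H_t$ by
$$\Sigma_tv=\mathbb E_\pi\big[\langle\phi^{\otimes t},v\rangle\,\phi^{\otimes t}\big].$$
Its trace is at most $\beta^t$. The next two lemmas are proved in Section D.

**Lemma B.1.** *Let $Q$ be an orthogonal projection on $H_t$, acting on any $t$ of the $k$ positions. Then $\|(Q\otimes I)T\|^2\le\beta^{k-t}\|Q\Sigma_tQ\|$.*

**Lemma B.2.** *Suppose $C\le n/m\le\sqrt m$. Let $\hat\Sigma_1=(2M/n)(A+A^\top)$, with $A$ the trimmed matrix of Step 1. Then $\mathbb E\min\{\|\hat\Sigma_1-\Sigma_1\|,\beta\}\le C\sqrt{m/n}$.*

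We may assume $n/m\ge C$, since otherwise the theorem is trivial.

By induction, the coordinates of $h_t$ are an orthonormal basis of a subspace $V_t\subseteq H_t$. Put $V_0=\mathbb R$, $U_1=H_1$, and $U_t=V_{t-1}\otimes V_1$ for $t\ge2$. Then $V_t\subseteq U_t$. Let $Q_t$ project onto the orthogonal complement of $V_t$ in $U_t$, and put
$$\eta_t=\beta^{-t}\|Q_t\Sigma_tQ_t\|\le1.$$

*Error of one layer.* Let $\epsilon_t$ be the operator-norm error of the estimate of $\Sigma_t$ compressed to $U_t$. The $(R+1)$st eigenvalue of this compression is at most $\beta^t/R$. Weyl's inequality gives
$$\eta_t\le1/R+2\epsilon_t/\beta^t.$$
Lemma B.2 therefore gives $\mathbb E\eta_1\le C\sqrt{m/n}$.

For $t\ge2$, condition on the earlier batches. The two halves of $w_{1:2t}$ are independent given $\phi$, so Step 2 estimates the compression without bias. Their joint density is at most $\beta^{2t}$, and $\int\|\psi_t\|_2^2\,d\nu^{\otimes t}\le R^2$. Bounding the operator norm by the Frobenius norm gives $\mathbb E\epsilon_t^2\le\beta^{2t}R^4/N$. Since $N\ge n/(2k)$ and $n\le m^{3/2}$,
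$$\mathbb E\eta_t\le1/R+2R^2/\sqrt N\le C\sqrt{km/n}.$$

*Accumulation over layers.* Let $\Pi$ project onto $V=V_r\otimes V_{r'}\otimes V_1$. We pass from $H_k$ to $V$ through nested subspaces. First restrict the $k$ positions to $V_1$, one at a time. Then, within each of the two encoder blocks, restrict the first $t$ positions from $U_t$ to $V_t$, for $t=2,3,\dots$ in order.

The removed subspaces are mutually orthogonal, and each lies in the range of the corresponding $Q_t\otimes I$. Lemma B.1 gives
$$\|T-\Pi T\|^2\le\beta^k\Big(k\eta_1+2\sum_{t=2}^r\eta_t\Big).$$

Step 3 estimates the at most $R^3$ coefficients of $\Pi T$ without bias. As $T\le\beta^k$, their total variance is at most $\beta^kR^3/N\le Ck\beta^k\sqrt{m/n}$. Hence
$$\mathbb E\|\hat T-T\|^2\le Ck^{3/2}\beta^k\sqrt{m/n}.\tag{5}$$

*From density to regret.* Put $\rho(u)=\|T(u,\cdot)\|_1/q$ and $e(u)=\|\hat T(u,\cdot)-T(u,\cdot)\|_1/q$. Taking positive parts does not increase the error, so (3) gives
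$$\|\hat f(u)-f_\pi(u)\|_1\le2e(u)/\rho(u).$$
The query has density $\rho$. For a difference of probability vectors, $\|\cdot\|_2^2\le\|\cdot\|_1$. Therefore $\mathcal R_\pi(\hat f)\le2\int e\le2\|\hat T-T\|$.

If $\phi\ge\gamma$, then $\rho\ge\gamma^k$, so $\mathcal R_\pi(\hat f)\le4\int e^2/\rho\le4\gamma^{-k}\|\hat T-T\|^2$. Both claims follow from (5). ∎

## C PROOF FOR THEOREM 3.3

Both instances have the following form. The rows lie in $m_0$ equal groups, and an observed entry is a pair $(g,y)$ with $y$ in a fixed finite set. Each group has a hidden label $\vartheta(g)$, drawn independently from a law $\mu$ with full support on a fixed finite set $\Theta$.

Under $\mathbb P$, a column draws $g_1,\dots,g_k$ independently and uniformly. It then draws $y=(y_1,\dots,y_k)$ from a kernel $P(y\mid\vartheta(g_1),\dots,\vartheta(g_k))$. Under $\mathbb Q$, the groups are again uniform, and $y$ is independent of them with law
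$$P_0(y)=\mathbb E\,P(y\mid\vartheta_1,\dots,\vartheta_k),$$
where the $\vartheta_s$ are i.i.d. from $\mu$. On the support of $P_0$, put $L_y=P(y\mid\cdot)/P_0(y)$ and
$$L_y^{st}=\mathbb E[L_y\mid\vartheta_s,\vartheta_t]-1,\qquad\Lambda=\sum_{s<t}\sum_yP_0(y)\|L_y^{st}\|_{\rm op}^2.$$
The norm is that of an integral operator on $L^2(\mu)$.

**Lemma C.1.** *Suppose $\mathbb E[L_y\mid\vartheta_s]=1$ for all $y$ and $s$. If $2n/m_0\le\bar\alpha$ for a constant $\bar\alpha$ with $\bar\alpha\Lambda\le1/8$, then property (i) holds.*

The proof is in Section D. For property (ii), note that $\mathcal R_\pi(f_0)$ is a fixed polynomial in the empirical law of the labels. It therefore converges in probability to its value $G$ for i.i.d. labels. It remains to bound $\Lambda$ and $G$.

### C.1 PART (a)

Use the population of Section A.2. A label is the vector in $\mathbb Z_\beta^K$ of center values at one group, and $P_0$ is uniform. Averaging over the shift gives $\mathbb E[L_y\mid\vartheta_s]=1$. With $\omega$ a primitive $\beta$th root of unity,
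$$L_y^{st}=\frac1K\sum_{z=1}^K\sum_{j=1}^{\beta-1}\omega^{j(\vartheta_{s,z}-y_s)}\,\omega^{-j(\vartheta_{t,z}-y_t)}.$$
The characters are orthonormal, so $\|L_y^{st}\|_{\rm op}=1/K$ and $\Lambda=\binom k2K^{-2}$.

Take $\bar\alpha=2\kappa\alpha$ and $K=\lceil3k\sqrt{\kappa\alpha}\rceil$. Lemma C.1 applies, and Lemma A.2 gives $G\ge c\min\{1,\beta^k/(k\sqrt\alpha)\}$. ∎

### C.2 PART (b)

Rows are sampled uniformly and ratings lie in $\{0,1\}$. Each group has five rows, of kinds $b=0,\dots,4$. Let $1/p$ be an even integer and $K=p^{-4}/2$. Give each $z\in[K]$ a sign $\sigma(z)\in\{0,1\}$, with $K/2$ of each sign.

A label consists of four independent subsets of $[K]$, one for each kind $1,\dots,4$. Each is uniform among the sets with exactly $pK/2$ elements of each sign. The population is an equal mixture of two parts.

- *Hidden columns.* Choose $z$ uniformly. Rows of kind $0$ have rating $\sigma(z)$. Any other row has rating $1$ exactly when its set contains $z$.
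- *Background columns.* Choose one of the kinds $1,\dots,4$ uniformly. Rows of that kind have rating $0$. All other observed ratings are independent fair bits.

The background masks every pattern except those with a rating $1$ in each of the four nonzero kinds.

*Bounding $\Lambda$.* Fix the kinds $b=(b_1,\dots,b_k)$ and ratings $a=(a_1,\dots,a_k)$. Let $Z$ be the set of $z$ whose sign agrees with all observed ratings of kind $0$. It is a union of sign classes. If $Z$ is empty, the likelihood does not depend on the labels, so assume it is not.

Put $\xi_z(B)=\mathbf 1\{z\in B\}-p$. Every admissible set $B$ has $\sum_{z\in Z}\xi_z(B)=0$, which gives $\mathbb E[L_y\mid\vartheta_s]=1$.

The kernel $L_y^{st}$ vanishes if $b_s=0$ or $b_t=0$. Otherwise let $B_s,B_t$ be the sets of the two rows, and let $j$ count the ones among the positions of nonzero kind. Then
$$P_0(a\mid b)\,L_y^{st}=\pm\frac{\varrho}{2K}\sum_{z\in Z}\xi_z(B_s)\,\xi_z(B_t).$$
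Here $\varrho$ is the product of the factors $p$ or $1-p$ from the other positions, so $\varrho\le p^{\max\{j-2,0\}}$. The covariance matrix of $(\xi_z)_z$ has norm $p(1-p)K/(K-2)\le2p$. Hence
$$P_0(a\mid b)\,\|L_y^{st}\|_{\rm op}^2\le\frac{\varrho^2p^2}{K^2P_0(a\mid b)}.\tag{6}$$

If some nonzero kind shows no rating $1$, the background gives $P_0(a\mid b)\ge2^{-k-3}$. Otherwise $j\ge4$, and the hidden columns give $P_0(a\mid b)\ge2^{-k-2}p^j$, while $\varrho^2\le p^{2j-4}\le p^j$. In both cases (6) is at most $2^{k+3}p^2/K^2$. Summing over $a$ and $s<t$, and averaging over $b$, gives
$$\Lambda\le4^{k+2}k^2p^{10}.$$
With $\bar\alpha=10\alpha$, Lemma C.1 therefore applies for some admissible $p\ge c_k\alpha^{-1/10}$.

*Bounding $G$.* Consider the event that $b_s=s$ and $a_s=1$ for $s\le4$, that $b_s=1$ for $4<s<k$, and that $b_k=0$. It has probability $5^{-k}p^4/2$ and excludes the background. On this event, $f_0$ predicts a fair bit.

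Given the event and the true $z$, each other element of $[K]$ lies in all of $B_1,\dots,B_4$ with probability at most $p^4$. With probability at least $1-Kp^4=1/2$, none does. The Bayes prediction is then a point mass, at squared distance $1/2$ from $f_0$. Thus
$$G\ge5^{-k}p^4/8\ge c_k\alpha^{-2/5}.\qquad∎$$

## D PROOF FOR LEMMAS

### D.1 PROOF FOR LEMMA A.2

For each center, exactly one shift matches $w_1$. The true center matches the whole query. Each other center does so independently with probability $\beta^{2-k}/\kappa$.

Let $J$ be the number of matching centers. Their ratings at the query row are independent and uniform, and the Bayes prediction is the empirical law of these ratings. By Jensen's inequality, the required mean is
$$(1-1/q)\,\mathbb E[1/J]\ge\tfrac12(1+K\beta^{2-k})^{-1}.\qquad∎$$

### D.2 PROOF FOR LEMMA A.3

Put $x_{zz'\tau}=\langle\phi_{\theta_z},\phi_{\theta'_{z'}+\tau}\rangle\in[0,\beta]$. Its average over $\tau$ is $1$, and
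$$x_{zz'\tau}-1=(X_\theta^\top X_{\theta'+\tau})_{zz'}/M.$$
Moreover, $\langle T_\theta,T_{\theta'}\rangle$ is the average of $x_{zz'\tau}^k$ over $z,z',\tau$. The function
$$\frac{x^k-1-k(x-1)}{(x-1)^2}=\sum_{j=0}^{k-2}(k-1-j)x^j$$
is nondecreasing on $[0,\beta]$ and is at most $\beta^k$ at $x=\beta$. So $x^k\le1+k(x-1)+\beta^k(x-1)^2$. Averaging proves the lemma. ∎

### D.3 PROOF FOR LEMMA A.4

The matrix $X_\theta$ consists of independent centered blocks of Euclidean norm at most $\beta$, one for each group and center. By Hoeffding's lemma,
$$\mathbb E\exp\big(\operatorname{tr}(B^\top X_\theta)\big)\le\exp(\beta^2\|B\|_F^2/2)\quad\text{for every }B.\tag{7}$$
The usual net argument gives $\|X_\theta\|^2\le CM$, except with probability $e^{-M}$.

Let $\Pi'$ project onto the span of the columns of all the matrices $X_{\theta'+\tau}$. Its rank is at most $\beta K$. Shifts only permute rows, so
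$$\Gamma(\theta,\theta')\le M^{-2}\|X_{\theta'}\|^2\|\Pi'X_\theta\|_F^2.$$
Also $\Gamma\le\beta^2K^2$ always.

Suppose first that $\theta$ and $\theta'$ are independent. Apply (7) to $B=\Pi'Y/(\sqrt2\beta)$, with $Y$ a standard Gaussian matrix, and integrate over $Y$. This gives
$$\mathbb E\exp\big(\|\Pi'X_\theta\|_F^2/(4\beta^2)\big)\le2^{\beta K^2/2}.$$
For a general coupling, the Donsker–Varadhan inequality then gives
$$\mathbb E\|\Pi'X_\theta\|_F^2\le4\beta^2\big(I(\theta;\theta')+\beta K^2\big).$$
Splitting on the event $\|X_{\theta'}\|^2\le CM$ finishes the proof. ∎

### D.4 PROOF FOR LEMMA B.1

Fix the entries $w'$ at the other $k-t$ positions, and put $\chi(\phi)=\phi^{\otimes(k-t)}(w')$. Then $T(\cdot,w')=\mathbb E_\pi[\chi(\phi)\phi^{\otimes t}]$. For a unit vector $v$ in the range of $Q$, Cauchy–Schwarz gives
$$\langle v,T(\cdot,w')\rangle^2\le\mathbb E_\pi[\chi^2]\,\langle v,\Sigma_tv\rangle.$$
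Hence $\|QT(\cdot,w')\|^2\le\mathbb E_\pi[\chi^2]\,\|Q\Sigma_tQ\|$. The integral of $\mathbb E_\pi[\chi^2]$ over $w'$ is $\mathbb E_\pi\|\phi\|^{2(k-t)}\le\beta^{k-t}$. ∎

### D.5 PROOF FOR LEMMA B.2

We use the following theorem of Le et al. (2017). Consider a graph on $v$ vertices with independent edges of probabilities $p_{ij}$, and let $d_0=v\max p_{ij}$. With probability at least $1-1/v$, the following holds for every set of at most $10v/d_0$ vertices. After the edges at these vertices are deleted, the adjacency matrix is within $C(\sqrt{d_0}+\sqrt{d'})$ of the original expected adjacency matrix in operator norm. Here $d'$ is the new maximum degree.

The event $n'>n/2$ has probability at most $e^{-cn}$. Up to this event, we may treat the number of columns as exactly Poisson. The counts of the pairs $(w,w')$ are then independent Poisson variables, with mean matrix $\lambda=(n/4M)\Sigma_1$. Put $d=n\beta^2/(2M)$, so that $\lambda_{ww'}\le d/(2M)$.

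Before trimming, $A$ describes a bipartite graph on $2M$ vertices with edge probabilities $1-e^{-\lambda_{ww'}}$. Thus $d_0\le d$. Each degree has mean at most $d/2$, so it exceeds $2d$ with probability at most $e^{-d}$. By Markov's inequality, at most $20M/d$ vertices are trimmed, except with probability $de^{-d}$. The cited theorem then puts the trimmed matrix within $C\sqrt d$ of the untrimmed mean.

That mean differs from $\lambda$ by at most $(d/2M)^2$ in each entry, and hence by at most $d^2/M\le C\sqrt d$ in norm. After scaling and symmetrizing,
$$\|\hat\Sigma_1-\Sigma_1\|\le C(M/n)\sqrt d\le C\sqrt{m/n}.$$
The total failure probability is at most $e^{-cn}+de^{-d}+1/(2M)\le C\sqrt{m/n}$. ∎

### D.6 PROOF FOR LEMMA C.1

Given the labels $\vartheta$, write the likelihood ratio of one column as $1+\ell_\vartheta$, where $\mathbb E_{\mathbb Q}\ell_\vartheta=0$. Expand the product over the $2n$ columns. Projection onto functions of degree $D$ keeps the terms with at most $D$ factors $\ell_\vartheta$. The square of the supremum in (i) is therefore
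$$\mathbb E_{\vartheta,\vartheta'}\sum_{j\le D}\binom{2n}{j}\Delta^j,\qquad\Delta=\mathbb E_{\mathbb Q}[\ell_\vartheta\ell_{\vartheta'}],\tag{8}$$
where $\vartheta,\vartheta'$ are independent label arrays.

Let $\hat\mu=(1+\delta)\,\mu\otimes\mu$ be the empirical law of the $m_0$ pairs $(\vartheta(g),\vartheta'(g))$. Then
$$\Delta=\sum_yP_0(y)\int(L_y-1)\otimes(L_y-1)\,d\hat\mu^{\otimes k}.$$
Expand this polynomial in $\delta$. The constant and linear terms vanish by hypothesis. The quadratic term is
$$\sum_{s<t}\sum_yP_0(y)\,\big\langle\delta,(L_y^{st}\otimes L_y^{st})\,\delta\big\rangle.$$
Thus $|\Delta|\le\Lambda\|\delta\|^2+O(\|\delta\|^3)$, with norms in $L^2(\mu\otimes\mu)$. Also $\mathrm{KL}(\hat\mu\,\|\,\mu\otimes\mu)=\frac12\|\delta\|^2+O(\|\delta\|^3)$. So there is $\delta_0>0$, independent of $m$, such that $\|\delta\|\le\delta_0$ implies
$$2n|\Delta|\le\frac{m_0}{6}\|\delta\|^2\le\frac{m_0}2\,\mathrm{KL}(\hat\mu\,\|\,\mu\otimes\mu).$$

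On this event, the sum in (8) is at most $e^{2n|\Delta|}\le e^{m_0\mathrm{KL}/2}$ in absolute value. Agrawal (2020) proved that the empirical law of $m_0$ i.i.d. draws on $S$ points satisfies $\mathbb Ee^{xm_0\mathrm{KL}}\le(1-x)^{-(S-1)}$ for $0\le x<1$. The event therefore contributes at most $2^{|\Theta|^2}$.

The event $\|\delta\|>\delta_0$ has probability $e^{-\Omega(m)}$. We always have $|\Delta|\le B$ for a constant $B\ge1$. The sum in (8) is then at most $(2enB/D)^D=e^{o(m)}$ in absolute value, so this event contributes $o(1)$. ∎
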